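# Learning a Bias for Long Tasks from Short Low Variance Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a learned bias vector remains useful. The bias is inferred from $T$ low variance tasks with $n$ points each and then used on a new task with $m\ge n$ points. For linear prediction with convex Lipschitz losses in unrestricted dimension, we determine the minimax transfer risk up to subpolynomial factors. For the absolute loss, no method keeps up with the ideal bias beyond $m\approx n$, however many tasks it sees. For smooth losses, we give a method that keeps up until $m\approx n^{4/3}$. This lowers the error floor of existing analyses from $n^{-1/2}$ to $n^{-2/3}$, with no dependence on the dimension. We show that the exponent is optimal and that any polynomial gain requires about $\exp(\sqrt n)$ tasks.

## 1 INTRODUCTION

A simple way to transfer knowledge among tasks is to start each of them from a common bias vector. Denevi, Stamos and Pontil [8] do so with a parameter-free within-task algorithm, which need not know how long its task will last. If the tasks' target vectors are at distance about $V$ from the bias, its excess risk after $m$ points is about $V/\sqrt m$, simultaneously for all $m$.

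For a bias learned from tasks of length $n$, their guarantee covers only $m=n$. A user who stays longer than the past users did falls outside this analysis. We therefore ask: *up to which horizon $m$ can a bias learned from tasks of length $n$ be as good as the ideal one?* Having many tasks does not settle the matter, because short datasets do not identify the environment.

**Contributions.** Let the loss be $1$-Lipschitz and $H$-smooth, with $H=\infty$ allowed, and let $k\approx\min\{n,\log T\}$. We show that, up to subpolynomial factors, the horizon is
$$m_*=\max\Big\{n,\ \Big(\frac{nk}{HV}\Big)^{2/3}\Big\}.$$
The upper bound comes from a method that updates the bias once per task. Its main ingredient is a signed weight which, on average, turns $n$ stochastic gradients into the true gradient plus isotropic Gaussian noise of variance about $1/(nk)$ per coordinate. The size of the weight does not depend on the dimension. The lower bound holds for every method returning a linear predictor, including those that transfer more than a bias.

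**Paper Organization.** Sec. 2 describes the setting and Sec. 3 recalls the standard bounds. Sec. 4 constructs the weighted gradient estimate and Sec. 5 explains why it helps. The method is analyzed in Sec. 6 and the lower bound is given in Sec. 7. We conclude in Sec. 8. Results that are only sketched in the main body are proved in the appendix.

**Previous Work.** Transfer risk bounds for a learned bias appear in [7, 8, 11]. They take training and test tasks of equal length, and their leading term is $V/\sqrt n$ for related notions of spread $V$. Lower bounds for meta-learning, with a focus on hierarchical linear regression, appear in [12, 13]. A mismatch between training and test sizes is studied in [5] for prototypical networks. Closest in spirit is [1], where a shared representation is learned from tasks too short to be solved. We are not aware of a previous answer to our question.

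The quantity $n\min\{n,\log T\}$ is known from the estimation of a population of coins [16, 17], and we borrow the moment matching argument of those works. Our gradient estimate is a classical imitation of the quantum mean estimator of [6], which builds on [10]. It uses signed sampling as in [15] and the Poisson estimator of an exponential [2]. The variance reduction step is that of SVRG [9]. The lower bound uses distributions that agree on all small sets of coordinates, a notion studied in [3].

## 2 SETTING

We use the statistical meta-learning setting of [7, 8]. A task $\mu$ is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, with finite risk $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$. We assume that the risk has minimizers, call $w_\mu$ the one of minimum norm, and set
$$\Delta_\mu(w)=\mathcal R_\mu(w)-\mathcal R_\mu(w_\mu).$$

Tasks $\mu_1,\dots,\mu_T,\mu$ are drawn independently from an environment $\rho$. A method receives $n$ i.i.d. points from each $\mu_t$ and $m\ge n$ i.i.d. points from $\mu$. It returns a possibly randomized vector $\hat w$, and its *excess transfer risk* is $\mathcal E=\mathbb E\,\Delta_\mu(\hat w)$.

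For a given loss and dimension, $\mathcal M$ denotes the infimum over methods of the largest value of $\mathcal E$ over the environments allowed below. Throughout,
$$k=\min\{n,\lceil\log_2(4T)\rceil\},\qquad \Lambda=1+\log(nB/V).$$

**Assumption 1 (Bounded Inputs and Smooth Lipschitz Loss).** The inputs satisfy $\|x\|\le1$. Each $\ell(\cdot,y)$ is convex and $1$-Lipschitz, with $H$-Lipschitz derivative. The value $H=\infty$ means that no smoothness is assumed.

**Assumption 2 (Low Variance).** There is $\theta^*$ with $\|\theta^*\|\le B$ and $\mathbb E_{\mu\sim\rho}\|w_\mu-\theta^*\|^2\le V^2$. The parameters satisfy $0<V\le B$ and $HV\ge1/\sqrt n$.

The last condition selects the regime in which adapting to a task matters. Without it, the fixed predictor $\theta^*$ already has excess risk at most $HV^2/2\le V/\sqrt n$. We measure the spread by a second moment, as in [7]. Our lower bound then also applies to the first moment used in [8].

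## 3 PRELIMINARIES

The material in this section is standard.

> **Algorithm 1** (Subgradient Descent with Fixed Bias)
>
> **Input** a bias $\theta$, a parameter $\lambda>0$ and $b$ points. Set $w_1=\theta$.
>
> **For** $i=1,\dots,b$, take a subgradient $d_i$ of the $i$-th loss at $w_i$ and set $w_{i+1}=w_i-d_i/(\lambda b)$.
>
> **Return** $\bar w=\frac1b\sum_{i\le b}w_i$.

Let $D_j=\frac1b\sum_{i\le j}d_i=\lambda(\theta-w_{j+1})$. Expanding $\|D_j\|^2$ gives, for any vectors $d_i$ and $w$,
$$\frac1b\sum_{i\le j}\langle d_i,w_i-w\rangle=\langle D_j,\theta-w\rangle-\frac{\|D_j\|^2}{2\lambda}+\frac1{2\lambda b^2}\sum_{i\le j}\|d_i\|^2. \tag{1}$$
We measure the quality of a bias for a task by
$$\mathcal L^\lambda_\mu(\theta)=\min_w\Big\{\Delta_\mu(w)+\frac\lambda2\|w-\theta\|^2\Big\}.$$

**Proposition 1 (Risk Bound for Alg. 1).** On $b$ i.i.d. points from $\mu$, we have $\mathbb E\,\Delta_\mu(\bar w)\le\mathcal L_\mu^\lambda(\theta)+1/(2\lambda b)$.

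**Proof.** For $j=b$, the right side of Eq. (1) is at most $\frac\lambda2\|w-\theta\|^2+1/(2\lambda b)$. By convexity, the expectation of the left side is at least $\mathbb E\,\mathcal R_\mu(\bar w)-\mathcal R_\mu(w)$. ∎

After tuning $\lambda$, the ideal bias $\theta^*$ gives $\mathcal E\le V/\sqrt m$. Independent task learning (ITL), which takes $\theta=0$, gives $\mathcal E\le2B/\sqrt m$. The next baseline is a form of Reptile [14].

**Proposition 2 (Transfer Risk at Horizon $n$).** There is a method with $\mathcal E\le\sqrt{2(V^2+B^2/T)/n}$.

**Proof.** Start from $\theta_1=0$. Run Alg. 1 on task $t$ with bias $\theta_t$, and set $\theta_{t+1}=\theta_t-D_n/(2\lambda)$. Then
$$\langle D_n,\theta_t-w_{\mu_t}\rangle-\frac{\|D_n\|^2}{2\lambda}\le\lambda\big(\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\|w_{\mu_t}-\theta^*\|^2\big).$$
By Eq. (1), the expected excess risk averaged over $t$ is at most $\lambda(V^2+B^2/T)+1/(2\lambda n)$. Since $\theta_t$ is independent of task $t$, the same bound holds for a uniformly chosen $\theta_t$ on $n$ points of a new task. It remains to tune $\lambda$. ∎

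## 4 SHARPENED GRADIENT ESTIMATE

The average of $b$ bounded vectors may have variance $1/b$ in some direction. Alg. 2 reduces this in all directions at once, in a weighted sense. We write $\mathcal F$ for the unitary Fourier transform on $L^2(\mathbb R^d)$ and $[a]_S$ for the projection of $a$ onto $[-S,S]$.

> **Algorithm 2** (Sharpened Mean)
>
> **Input** $2b$ vectors in the unit ball, $\sigma>0$ and $\tau\in(0,b]$.
>
> 1. Let $S=\sqrt{b\tau}/4$, and let $\phi$ be the square root of the density of $\mathcal N(0,I/(4\sigma^2))$.
> 2. Draw $J\sim\mathrm{Poisson}(b/4)$. Put $\psi_1=0$ if $J>b$. Otherwise use the first $b$ vectors to form
> $$\psi_1(u)=\phi(u)\prod_{j\le J}\Big(1+\frac{4\mathrm i}{b}[\langle u,X_j\rangle]_S\Big).$$
> 3. Form $\psi_2$ in the same way from the other $b$ vectors and a new $J$.
> 4. Let $\hat p=\mathrm{Re}(\mathcal F\psi_1\,\overline{\mathcal F\psi_2})$. Draw $\hat g$ with density proportional to $|\hat p|$.
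>
> **Return** $\hat g$ and $W=\|\hat p\|_1\,\mathrm{sign}\,\hat p(\hat g)$. If $\hat p=0$, return $(0,0)$.

**Proposition 3 (Weighted Law of Alg. 2).** Let the input vectors be i.i.d. with mean $g$, and let $\zeta\sim\mathcal N(0,I)$. Then $|W|\le e^\tau$ and, for every bounded measurable $f$,
$$\big|\mathbb E[Wf(\hat g)]-\mathbb Ef(g+\sigma\zeta)\big|\le\delta(2+\delta)\|f\|_\infty,\qquad \delta=e^{-b/5}+\frac{e^{-\sigma^2b\tau/16}}{2\sigma}.$$

**Proof Sketch.** The density of $g+\sigma\zeta$ is $|\mathcal F\psi|^2$, where $\psi(u)=\phi(u)e^{\mathrm i\langle u,g\rangle}$. The functions $\psi_1,\psi_2$ are independent and nearly unbiased estimates of $\psi$. Plancherel's identity turns $L^2$ bounds on them into $L^1$ bounds on $\hat p$, with no factor depending on $d$. The details are in App. A. ∎

The error $\delta$ is negligible once $\sigma^2$ exceeds $1/(b\tau)$ by a logarithmic factor. This is of no use on a single task, since $W$ is large and may be negative. It becomes useful when we average over many more than $e^{2\tau}$ tasks.

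## 5 MOTIVATION FOR THE SHARPENING

Fix a task $\mu$ and a bias $\theta$. Let the *anchor* $\tilde w$ be the output of Alg. 1 on $b$ points, and let $\hat g$ be an estimate of $\nabla\mathcal R_\mu(\tilde w)$. Take $b$ fresh points, with loss gradients $g_i(\cdot)$, and compute
$$w_1=\theta,\qquad w_{i+1}=w_i-\frac{g_i(w_i)-g_i(\tilde w)+\hat g}{\lambda b},\qquad G=\sum_{i=1}^b\frac{b-i+1}{b^2}\,g_i(w_i). \tag{2}$$
We always have $\|G\|\le1$. When the error of $\hat g$ is Gaussian, $G$ is a good direction along which to update the bias.

**Proposition 4 (Single-Task Bound with Gaussian Error).** Let Asm. 1 hold with $H\le\lambda b/16$. Suppose that $\hat g=\nabla\mathcal R_\mu(\tilde w)+\sigma\zeta$, where $\zeta\sim\mathcal N(0,I)$ is independent of the data. Then, for any $\theta^*$,
$$\frac1{16}\mathcal L^\lambda_\mu(\theta)\le\mathbb E\langle G,\theta-\theta^*\rangle+\lambda\|w_\mu-\theta^*\|^2+\frac{H}{\lambda^2}\Big(3\sigma^2+\frac1{b^2}\Big).$$

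**Proof Sketch.** The Gaussian error moves the iterates by as much as $\sigma\sqrt d/\lambda$, but it moves each prediction by only about $\sigma/\lambda$. By smoothness, this costs about $H\sigma^2/\lambda^2$ in risk. We therefore subtract the Gaussian drift and apply Eq. (1) to the remaining sequence, whose sampling noise is controlled by the anchor. The details are in App. B. ∎

The term $1/(\lambda b)$ of Prop. 1 has disappeared. That term is the source of the floor $V/\sqrt n$ in Prop. 2.

## 6 LEARNING THE BIAS

We now feed the output of Alg. 2 to Eq. (2), with
$$b=\lfloor n/4\rfloor,\qquad\tau=\frac k5,\qquad\sigma^2=\frac{800\Lambda}{nk},\qquad\lambda=\Big(\frac{H\sigma^2}{V^2}\Big)^{1/3}.$$

> **Algorithm 3** (Bias Inferred from Sharpened Gradients)
>
> **Initialize** $\theta_1=0$. **For** $t=1,\dots,T$:
>
> 1. Run Alg. 1 with bias $\theta_t$ on the first $b$ points of task $t$, obtaining the anchor.
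> 2. Run Alg. 2 on the gradients at the anchor of the next $2b$ losses, obtaining $(\hat g_t,W_t)$.
> 3. Compute $G_t$ by Eq. (2) on the next $b$ points.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t-\frac{B}{e^\tau\sqrt T}W_tG_t$ onto the ball $\{\|\theta\|\le B\}$.
>
> **Return** $\hat\theta$, chosen uniformly among $\theta_1,\dots,\theta_T$.

**Theorem 5 (Transfer Risk Bound for Alg. 3).** Let Asm. 1 and 2 hold, in any dimension, and suppose that $\lambda V^2\le V/\sqrt n$. Then $\mathbb E\,\mathcal L_\mu^\lambda(\hat\theta)\le176\lambda V^2$. Moreover, for every $m$, Alg. 1 with bias $\hat\theta$ and parameter $\max\{\lambda,1/(V\sqrt m)\}$ satisfies
$$\mathcal E\le177\Big[\frac V{\sqrt m}+\Big(\frac{800\,\Lambda HV^4}{nk}\Big)^{1/3}\Big].$$

**Proof Sketch.** By Prop. 3, the mean of $W_tG_t$ is almost that of the vector $G$ in Prop. 4. Step 4 makes the average of $\langle W_tG_t,\theta_t-\theta^*\rangle$ negligible, and $\lambda$ balances the remaining terms. The details are in App. C. ∎

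The condition on $\lambda$ says that the new floor is below $V/\sqrt n$. When it fails, we use Prop. 2.

The bias $\hat\theta$ does not depend on $m$, so it can also be given to the parameter-free algorithm [8, Alg. 3]. With bias $\theta$ and initial wealth $e_0$, that algorithm has regret at most
$$e_0+\big(2\sqrt2+\Phi(\|w-\theta\|m/e_0)\big)\|w-\theta\|\sqrt m$$
against any $w$, where $\Phi(a)=\sqrt{\log(1+24a^2)}$ [8, Prop. 3].

**Corollary 6 (Parameter-Free Use of the Bias).** Under the conditions of Thm. 5, the average iterate of that algorithm with bias $\hat\theta$ satisfies, for every $m$,
$$\mathcal E\le176\lambda V^2+\frac{e_0}m+19\Big(2\sqrt2+\Phi\Big(\frac m{\lambda e_0}\Big)\Big)\frac V{\sqrt m}.$$

**Proof.** Let $w$ attain the minimum in $\mathcal L^\lambda_\mu(\hat\theta)$. Since the risk is $1$-Lipschitz, $\|w-\hat\theta\|\le1/\lambda$. By Thm. 5, $\mathbb E\,\Delta_\mu(w)\le176\lambda V^2$ and $\mathbb E\|w-\hat\theta\|\le\sqrt{352}\,V$. Divide the regret bound by $m$, take expectations and use convexity. ∎

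## 7 LOWER BOUND

The Huber loss is $\ell(a,y)=\mathrm{hub}(a-y)$, where $\mathrm{hub}(r)=Hr^2/2$ for $|r|\le1/H$ and $\mathrm{hub}(r)=|r|-1/(2H)$ otherwise. It satisfies Asm. 1, and for $H=\infty$ it is the absolute loss. Define
$$\mathrm{Floor}=\min\Big\{\frac V{\sqrt n},\Big(\frac{HV^4}{nk}\Big)^{1/3}\Big\},\qquad \mathrm{Rate}=\frac V{\sqrt m}+\min\Big\{\frac B{\sqrt m},\ \frac B{\sqrt{nT}}+\mathrm{Floor}\Big\}.$$

**Theorem 7 (Lower Bound for All Methods).** For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. For the Huber loss with $H\in(0,\infty]$, parameters as in Asm. 2 and $d\ge C_\varepsilon\Lambda k^{1+\varepsilon}$,
$$\mathcal M\ge c_\varepsilon k^{-\varepsilon}\Lambda^{-9}\,\mathrm{Rate}.$$

**Proof Sketch.** We hide a bit in the means of about $K$ coins, so that $T$ datasets of size $n$ do not reveal it. Minimizing the risk amounts to solving a linear program that decodes the bit. The decoded bit sends the minimizer to one of two centers at distance $B$, and the wrong center costs about $V\sqrt{K/(nk)}$. An $H$-smooth loss can enforce the constraints of the program as long as this cost is below $HV^2/K$. Equating the two gives the exponent $1/3$. The details are in App. D. ∎

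**Corollary 8 (Minimax Transfer Risk).** Under the conditions of Thm. 7, and for a universal constant $C$,
$$c_\varepsilon k^{-\varepsilon}\Lambda^{-9}\,\mathrm{Rate}\le\mathcal M\le C\Lambda^{1/3}\,\mathrm{Rate}.$$
The upper bound holds in every dimension and for every loss satisfying Asm. 1.

**Proof.** For the upper bound, use Thm. 5 if $\lambda V^2\le V/\sqrt n$ and Prop. 2 otherwise. Switch to ITL whenever its bound is smaller. ∎

Note that $\mathrm{Floor}=V/\sqrt{m_*}$. Once $B/\sqrt{nT}$ is below the floor, the learning curve has three phases. It follows the ideal rate $V/\sqrt m$ until $m_*$, stays flat until $m_*B^2/V^2$, and then follows the ITL rate. The horizon takes the following values.

| Loss | Number of tasks | Horizon $m_*$ |
|---|---|---|
| Absolute | any | $n$ |
| Huber, $HV=1$ | $\log T\le\sqrt n$ | $n$ |
| Huber, $HV=1$ | $\sqrt n\le\log T\le n$ | $(n\log T)^{2/3}$ |
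| Huber, $HV=1$ | $\log T\ge n$ | $n^{4/3}$ |

In particular, suppose that $HV\ge1$ and that $T$ and $B/V$ are polynomial in $n$. Then the floor $V/\sqrt n$ is unavoidable up to logarithms, already in polylogarithmic dimension.

## 8 CONCLUSION

The ideal bias serves tasks of every length, whereas a learned bias has a finite horizon. Without restrictions on the dimension, the best horizon is about $n$ for Lipschitz losses and about $n^{4/3}$ for smooth ones.

Our two bounds differ by a factor $k^{o(1)}\mathrm{polylog}(nB/V)$. Alg. 3 needs $B$, $V$ and $H$, and we do not claim that its sampling step is efficient. The lower bound is specific to the Huber family, so other smooth losses, such as the logistic loss, may allow a longer horizon.

# APPENDIX

App. A, B and C prove Prop. 3, Prop. 4 and Thm. 5, respectively. App. D proves Thm. 7. Symbols introduced in an appendix are local to it.

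## A PROOF OF PROP. 3

Let $\psi(u)=\phi(u)e^{\mathrm i\langle u,g\rangle}$. Then $\|\psi\|_2=1$, and the Gaussian Fourier integral shows that $|\mathcal F\psi|^2$ is the density of $\mathcal N(g,\sigma^2I)$.

Each factor in the product defining $\psi_1$ has modulus at most $\sqrt{1+\tau/b}\le\sqrt2$. There are at most $b$ factors, so $\|\psi_1\|_2\le e^{\tau/2}$. By Cauchy–Schwarz and Plancherel, $|W|\le\|\psi_1\|_2\|\psi_2\|_2\le e^\tau$.

Let $a(u)=\mathbb E[\langle u,X\rangle]_S$. With an unlimited sample and no cutoff on $J$, the product would have mean
$$\mathbb E\big(1+4\mathrm i\,a(u)/b\big)^J=e^{\mathrm ia(u)}.$$
The cutoff changes this mean by at most
$$\mathbb E\big[2^{J/2}\mathbf 1\{J>b\}\big]\le2^{-b}\,\mathbb E(2\sqrt2)^J=2^{-b}e^{(2\sqrt2-1)b/4}\le e^{-b/5}.$$

Next let $s=1/(2\sigma)$. For fixed $X$ and $u$ with density $\phi^2$, the variable $\langle u,X\rangle$ is a centered Gaussian with variance at most $s^2$. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-c)_+^2\le e^{-c^2/2}$ for $c\ge0$. Hence, by Jensen's inequality,
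$$\int\phi(u)^2\,|a(u)-\langle u,g\rangle|^2\,du\le s^2e^{-S^2/(2s^2)}.$$
Since $S^2/(4s^2)=\sigma^2b\tau/16$, the function $\bar\psi=\mathbb E\psi_1$ satisfies $\|\bar\psi-\psi\|_2\le\delta$.

Finally, the independence of $\psi_1$ and $\psi_2$ gives
$$\mathbb E[Wf(\hat g)]=\mathbb E\int f\hat p=\int f\,|\mathcal F\bar\psi|^2.$$
The claim follows from
$$\big\||\mathcal F\bar\psi|^2-|\mathcal F\psi|^2\big\|_1\le\|\bar\psi-\psi\|_2\big(\|\bar\psi\|_2+\|\psi\|_2\big)\le\delta(2+\delta).\qquad∎$$

## B PROOF OF PROP. 4

We drop the index $\mu$ from $\mathcal R$ and $\Delta$, and write
$$\mathcal L=\mathcal L^\lambda_\mu(\theta),\qquad\beta=\frac{H\sigma^2}{\lambda^2},\qquad\kappa=\frac H{\lambda b}\le\frac1{16},\qquad\|v\|_\Sigma^2=\mathbb E_x\langle x,v\rangle^2.$$

**Consequences of smoothness.** A convex $H$-smooth function $f$ on $\mathbb R$ satisfies
$$(f'(a)-f'(c))^2\le2H\big(f(a)-f(c)-f'(c)(a-c)\big).$$
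Since $\nabla\mathcal R(w_\mu)=0$, it follows that
$$\mathbb E\big(\ell'(\langle x,w\rangle,y)-\ell'(\langle x,w_\mu\rangle,y)\big)^2\le2H\Delta(w). \tag{3}$$
Cauchy–Schwarz gives the first bound below. Combining it with smoothness gives the second:
$$|\langle\nabla\mathcal R(w),v\rangle|\le\sqrt{2H\Delta(w)}\,\|v\|_\Sigma,\qquad\Delta(w+v)\le2\Delta(w)+H\|v\|_\Sigma^2. \tag{4}$$

**Removing the drift.** Define
$$d_i=g_i(w_i)-g_i(\tilde w)+\nabla\mathcal R(\tilde w),\qquad v_i=\frac{(i-1)\sigma}{\lambda b}\zeta,\qquad u_i=w_i+v_i.$$
Then $u_1=\theta$ and $u_{i+1}=u_i-d_i/(\lambda b)$. Since $\|x\|\le1$, we have $H\,\mathbb E\|v_i\|_\Sigma^2\le\beta$.

Put $e_i=\mathbb E\Delta(w_i)$ and $\tilde e=\mathbb E\Delta(\tilde w)$. Conditionally on $\zeta$ and the previous points, $d_i$ has mean $\nabla\mathcal R(w_i)$. By convexity and Eq. (4),
$$\mathbb E\langle d_i,u_i-w_\mu\rangle\ge e_i-\mathbb E\Big[\sqrt{2H\Delta(w_i)}\,\|v_i\|_\Sigma\Big]\ge\tfrac34e_i-2\beta.$$
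Also, $d_i$ is the difference between $g_i(w_i)-g_i(w_\mu)$ and the centered version of $g_i(\tilde w)-g_i(w_\mu)$. Hence Eq. (3) gives $\mathbb E\|d_i\|^2\le4H(e_i+\tilde e)$.

**Summation.** Apply Eq. (1) to the sequence $(u_i)$ with $w=w_\mu$, and use
$$\langle D_j,\theta^*-w_\mu\rangle\le\frac{\|D_j\|^2}{4\lambda}+\lambda\|w_\mu-\theta^*\|^2.$$
Since $\frac34-2\kappa\ge\frac12$ and $D_j=\lambda(\theta-u_{j+1})$, we obtain
$$\frac1b\sum_{i\le j}\Big(\frac{e_i}2-2\kappa\tilde e-2\beta\Big)+\frac\lambda4\mathbb E\|u_{j+1}-\theta\|^2\le\mathbb E\langle D_j,\theta-\theta^*\rangle+\lambda\|w_\mu-\theta^*\|^2.$$
We average over $j=1,\dots,b$ and put $q_i=(b-i+1)/b^2\le1/b$. The average of the vectors $\mathbb ED_j$ is $\mathbb EG$. As $u_1=\theta$,
$$\sum_iq_i\Big(\frac{e_i}2+\frac\lambda4\mathbb E\|u_i-\theta\|^2-2\kappa\tilde e-2\beta\Big)\le\mathbb E\langle G,\theta-\theta^*\rangle+\lambda\|w_\mu-\theta^*\|^2.$$

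Using $u_i$ in the definition of $\mathcal L$, together with Eq. (4), gives
$$\mathcal L\le2e_i+\beta+\tfrac\lambda2\mathbb E\|u_i-\theta\|^2.$$
Prop. 1 gives $2\kappa\tilde e\le\mathcal L/8+H/(\lambda b)^2$. Each parenthesis in the sum is therefore at least $\mathcal L/8-3\beta-H/(\lambda b)^2$. The claim follows because $\frac12\le\sum_iq_i\le1$. ∎

## C PROOF OF THM. 5

**Parameters.** The condition on $\lambda$ reads $HV\sigma^2\le n^{-3/2}$. As $HV\ge n^{-1/2}$, it implies $\sigma^2\le1/n$, and so $n\ge k\ge800\Lambda$. Thus $b\ge n/5\ge\tau$ and $b^{-2}\le\sigma^2$. Moreover,
$$\frac H\lambda=\Big(\frac{H^2V^2}{\sigma^2}\Big)^{1/3}\le\frac1{n\sigma^2}\le\frac n{800}\le\frac b{16}.$$
Therefore Prop. 3 and 4 apply.

We have $\sigma^2b\tau/16\ge2\Lambda$, $b/5\ge\Lambda$ and $1/(2\sigma)\le n\le e^\Lambda$. The error in Prop. 3 thus satisfies $\delta\le2e^{-\Lambda}\le1$.

**One task.** Condition on $\theta_t$, $\mu_t$ and the anchor. Let $f(\hat g)$ be the mean of $\langle G_t,\theta_t-\theta^*\rangle$ over the points used in step 3, so that $\|f\|_\infty\le2B$. Apply Prop. 3 to $f$, average over the anchor, and apply Prop. 4. Since $H\sigma^2/\lambda^2=\lambda V^2$,
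$$\frac1{16}\mathbb E\,\mathcal L^\lambda_{\mu_t}(\theta_t)\le\mathbb E\langle W_tG_t,\theta_t-\theta^*\rangle+5\lambda V^2+12Be^{-\Lambda}.$$

**Across tasks.** We have $\|W_tG_t\|\le e^\tau$ and $T\ge2^{k-3}$. Telescoping $\|\theta_t-\theta^*\|^2$ in step 4 gives
$$\frac1T\sum_t\langle W_tG_t,\theta_t-\theta^*\rangle\le\frac{Be^\tau}{\sqrt T}\le3Be^{-k/7}\le3Be^{-\Lambda}.$$
Next, $\lambda V=(HV\sigma^2)^{1/3}\ge1/n$, so $15Be^{-\Lambda}\le6V/n\le6\lambda V^2$. Since $\theta_t$ is independent of $\mu_t$, averaging over $t$ yields $\mathbb E\,\mathcal L^\lambda_\mu(\hat\theta)\le176\lambda V^2$.

For $\lambda'\ge\lambda$ we have $\mathcal L_\mu^{\lambda'}\le(\lambda'/\lambda)\mathcal L_\mu^\lambda$. Prop. 1 then gives $\mathcal E\le176\lambda'V^2+1/(2\lambda'm)$, and the stated choice of $\lambda'$ completes the proof. ∎

## D PROOF OF THM. 7

We use the convention $1/H=0$ when $H=\infty$.

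### D.1 TASKS FROM PENALTIES

Define
$$\mathrm{soft}(r)=\max_{0\le\alpha\le1}\{\alpha r-\alpha^2/H\}.$$
This function vanishes for $r\le0$, equals $Hr^2/4$ on $[0,2/H]$, and has slope $1$ afterwards. Up to a constant it equals $\frac12(\mathrm{hub}(r-1/H)+r)$.

Let $F$ be a nonnegative combination, of total weight at most $\bar M$, of terms $\langle x,w\rangle$ and $\mathrm{soft}(\langle x,w\rangle-y)$ with $\|x\|\le1$. We associate a task with $F$ as follows. Select a term with probability equal to its weight divided by $\bar M$, and output its vector $x$. With the remaining probability, output $(0,0)$. A linear term receives the label $-Y$. A soft term receives the label $y+1/H$ or $-Y$ with equal probability.

Up to an additive constant, the Huber risk of this task is at least $F/\bar M$, with equality when $\|w\|\le Y-1/H$. We will use finitely many functions $F$, each with a nonempty bounded set of minimizers. For one large $Y$, each task then has the same minimizers as its $F$, and
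$$\Delta_\mu\ge(F-\min F)/\bar M.$$
Unused coordinates receive zero inputs, so $w_\mu$ vanishes on them.

A term $\gamma w_i$ is *realized by a coin* if it is written as $\frac{1+\gamma}2w_i+\frac{1-\gamma}2(-w_i)$. For $\gamma\le1/2$, coins with means $\gamma$ and $-\gamma$ have relative entropy at most $3\gamma^2$. By Pinsker's inequality, the laws of $j$ tosses are within total variation $1/3$ when $\gamma\le1/(4\sqrt j)$.

### D.2 THE TWO STANDARD TERMS

Consider
$$F_\pm(w)=\pm\gamma w_0+\mathrm{soft}(w_0-a)+\mathrm{soft}(-w_0-a),$$
with the first term realized by a coin and $\bar M=3$. The minimizers are $\mp(a+2\gamma/H)$, and the two excess risks sum to at least $\gamma a/3$ at every point.

First take $a=V/2$ and $\gamma=1/(4\sqrt m)$. Since $1/H\le V\sqrt n$, the uniform mixture of the two tasks satisfies Asm. 2 with $\theta^*=0$. The training data are independent of the test task, so $\mathcal M\ge cV/\sqrt m$ for a universal $c>0$.

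Next take $a=B/2$ and $\gamma=1/(4\sqrt{nT+m})$, and use the two environments concentrated on one task each. This gives $\mathcal M\ge cB/\sqrt{nT+m}$.

It remains to prove
$$\mathcal M\ge c_\varepsilon k^{-\varepsilon}\Lambda^{-9}\min\{\mathrm{Floor},B/\sqrt m\}. \tag{5}$$

### D.3 PARAMETERS

Let $s\ge20$ be a multiple of $10$ with $4/\log_{10}(s/10)\le\varepsilon$. Set
$$K_0=\min\{k,(H^2V^2nk)^{1/3}\}\ge1,$$
and let $h\ge1$ be the smallest integer such that $K=(s/10)^h\ge K_0$. Define
$$N=s^h,\qquad\delta=10^{-h},\qquad q=\lceil\log_2(2^{19}N^2nB^2/V^2)\rceil,\qquad L=4q,$$
$$r=8L\lceil k/K\rceil,\qquad Q=2qr,\qquad P=2LN,\qquad M=10L(h2^s+2),\qquad v=\frac V{10\sqrt P},$$
$$p=\min\Big\{\frac{\sqrt{k/n}}{4Q},\ \frac{Hv\delta}{2^{13}ML^5},\ \frac B{v\sqrt m}\Big\},\qquad\gamma=\frac{vp\delta}{6LB},\qquad\eta=\frac{256ML^4p^2}H.$$
Direct substitution gives
$$16L^2p\le1,\qquad4\eta\le\gamma B,\qquad\frac{3\gamma}H\le v,\qquad\frac\eta H\le\frac{v^2}{L^2},\qquad\gamma\le\frac1{4\sqrt m}. \tag{6}$$

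### D.4 HIDING A BIT IN $N$ COINS

**A code.** We use the Gilbert–Varshamov argument [4]. At most $2^{0.47s}$ binary words of length $s$ have weight at most $s/10$. By a union bound, some $(s/2)\times s$ binary matrix has no such nonzero word in its kernel. A uniform element of its row space is then uniform on any $s/10$ coordinates.

The balls of radius $s/10$ around the row space cover at most $2^{0.97s}$ words. Hence some coset is at distance more than $s/10$ from it. Written with signs, the row space and this coset are sets $C_+,C_-\subset\{\pm1\}^s$.

Take the $s$-ary tree of depth $h$. Label its root $+1$ (state *on*) or $-1$ (state *off*). Independently, each internal node with label $b$ labels its children by a uniform element of $C_b$. Let $y\in\{\pm1\}^N$ be the labels of the leaves. Two properties follow by induction on $h$.

- **(a)** A word generated in state on and a word generated in state off differ in at least $K=\delta N$ places.
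- **(b)** The joint law of any set of fewer than $K$ leaves does not depend on the state.

For (a), at least $s/10$ children of the root have different labels. For (b), fewer than $s/10$ subtrees of the root contain $(s/10)^{h-1}$ or more of the given leaves. The labels of these subtrees are uniform in both states. In each other subtree, the law of the given leaves does not depend on the subtree's label.

**The coins.** Let $A=pQ\le\frac14\sqrt{k/n}$ and
$$J(\vartheta)=\Big(\frac{\sin(r\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2q},$$
a nonnegative trigonometric polynomial of degree $q(r-1)$. Given $y$, draw independent integers $i_j\in(-Q,Q]$ with $(-1)^{i_j}=y_j$ and probabilities proportional to $J(\pi i_j/Q)$. Set $\omega_j=A\sin(\pi i_j/Q)$.

Each parity class corresponds to $Q$ equally spaced angles, so it integrates trigonometric polynomials of degree less than $Q$ exactly. Consequently the two normalizing constants agree, and the moments of $\omega_j$ up to order $qr$ do not depend on $y_j$.

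A monomial of degree at most $k$ has fewer than $K$ exponents above $qr$. By (b), the moments of $\omega$ up to total degree $k$ do not depend on the state.

Call $\omega$ *regular* if $|i_j|\le L$ for all $j$. The normalizing constant is at least $J(0)=r^{2q}$, and $J(\pi i/Q)\le(Q/|i|)^{2q}$. Therefore
$$\mathbb P(\omega\text{ is not regular})\le2N\sum_{i>L}(2q/i)^{2q}\le8N4^{-q}. \tag{7}$$

A *toss* of $\omega$ is a pair $(j,\epsilon)$, where $j$ is uniform in $\{1,\dots,N\}$ and $\epsilon$ is a sign with conditional mean $\omega_j$.

**Lemma 9 (Indistinguishability).** Draw $\omega$ and then $n$ tosses of it. The laws of the tosses in the two states are within total variation $1/(4T)$.

**Proof.** The density with respect to the uniform law is
$$\sum_{I\subseteq\{1,\dots,n\}}\Big(\prod_{i\in I}\epsilon_i\Big)\,\mathbb E_\omega\prod_{i\in I}\omega_{j_i}.$$
The summands are orthogonal, and those with $|I|\le k$ do not depend on the state. If $k=n$, the two laws coincide. Otherwise the squared $L^2$ distance between the densities is at most
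$$4\sum_{l>k}\binom nlA^{2l}\le4\sum_{l>k}(e/16)^l\le\tfrac43\,4^{-k}.$$
The total variation is then at most $2^{-k}\le1/(4T)$. ∎

### D.5 A LINEAR PROGRAM THAT DECODES THE BIT

For $-L<l\le L$, let $\beta_l$ be the midpoint of $A\sin(\pi(l-1)/Q)$ and $A\sin(\pi l/Q)$. Note that $L/Q\le1/4$ and that $L$ is even. For regular $\omega$, the signs $u^*_{j,l}=\mathrm{sign}(\omega_j-\beta_l)$ are positive exactly when $l\le i_j$, and
$$p\le|\omega_j-\beta_l|\le7Lp,\qquad1+\sum_l(-1)^lu^*_{j,l}=y_j. \tag{8}$$

The program has variables $u_{j,l}$, two variables $z_a^+,z_a^-$ for each internal node $a$, and an output variable $z_0$. We collect them in a vector $\xi$, of dimension at most $2P$. For a leaf $j$, the symbol $z_j^\pm$ abbreviates $\pm(1+\sum_l(-1)^lu_{j,l})$. The objective is
$$\mathrm{lin}_\omega(\xi)=-\frac1P\sum_{j,l}(\omega_j-\beta_l)u_{j,l}+\frac p{2L}z_0.$$
The constraints have the form $f(t,\xi)\le0$, where $t$ is a real parameter, and each carries a weight $\pi_f$.

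- **Gates.** For each internal node $a$ with children $a_1,\dots,a_s$, each sign $b$ and each $c\in C_b$, take $f=\frac1s\sum_iz_{a_i}^{c_i}-z_a^b$, with weight $s^{-\mathrm{depth}(a)}$.
- **Output.** Take $f=-z_0$ and $f=z^+_{\rm root}-1+2\delta t-z_0$, each with weight $1$.
- **Box.** For each coordinate $i$, take $f=\pm\xi_i-1$, each with weight $2\pi_i$. Here $\pi_i=\sum_f\pi_f|\partial f/\partial\xi_i|\ge1/N$, the sum being over gates and outputs.

Gates and outputs have total weight at most $h2^s+2$, and their gradients in $\xi$ have $\ell_1$ norm at most $2L+1$. The total weight of all constraints is therefore at most $M$.

**Lemma 10 (Value and Exact Penalty).** Let $\omega$ be regular and $t\in[0,1]$. Put $\chi=1$ in state on and $\chi=0$ in state off, and define
$$\mathrm{val}(t)=-\frac1P\sum_{j,l}|\omega_j-\beta_l|+\chi\frac{p\delta}Lt.$$
Some feasible $\xi$ has $\mathrm{lin}_\omega(\xi)=\mathrm{val}(t)$. Moreover, every $\xi$ satisfies
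$$\mathrm{lin}_\omega(\xi)+8Lp\sum_f\pi_ff(t,\xi)_+\ge\mathrm{val}(t).$$

**Proof.** Take $u=u^*$, set $z_a^b=\max_{c\in C_b}\frac1s\sum_iz_{a_i}^{c_i}$ recursively, and let $z_0=2\chi\delta t$. By Eq. (8), $z^+_{\rm root}$ is the largest value of $\langle y',y\rangle/N$ over the words $y'$ generated in state on. It equals $1$ in state on, and by (a) it is at most $1-2\delta$ in state off. This point is thus feasible and has the stated value.

Now let $\xi$ be arbitrary. By Eq. (8),
$$|\omega_j-\beta_l|-(\omega_j-\beta_l)u_{j,l}+8Lp(|u_{j,l}|-1)_+\ge p|u_{j,l}-u^*_{j,l}|.$$
The box weights are at least $1/P$. Hence the first part of the objective plus the box penalties is at least
$$-\frac1P\sum_{j,l}|\omega_j-\beta_l|+\frac pP\|u-u^*\|_1.$$
In state off, it remains to use $z_0+(-z_0)_+\ge0$.

In state on, take the weighted sum of the gates selected by the labels that generated $y$. It telescopes to
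$$\frac1N\sum_jz_j^{y_j}-z^+_{\rm root}\ge1-\frac{\|u-u^*\|_1}N-z^+_{\rm root}.$$
Adding the second output constraint gives
$$z_0+\sum_{\text{gates, outputs}}\pi_ff_+\ge2\delta t-\frac{\|u-u^*\|_1}N.$$
Multiply by $p/(2L)$ and add the previous bound. The terms in $\|u-u^*\|_1$ cancel because $P=2LN$. ∎

We now soften the constraints. Let
$$\mathrm{Pen}(t,\xi)=\sum_f\pi_f\,\mathrm{soft}\big(vf(t,\xi)/L\big),\qquad\Gamma_\omega(t,\xi)=v\,\mathrm{lin}_\omega(\xi)+\mathrm{Pen}(t,\xi).$$
Apply $\mathrm{soft}(a)\ge\alpha a_+-\alpha^2/H$, with $\alpha=16L^2p\le1$, to one half of $\mathrm{Pen}$. For regular $\omega$ and $t\in[0,1]$, Lemma 10 then gives
$$\Gamma_\omega(t,\xi)\ge v\,\mathrm{val}(t)+\tfrac12\mathrm{Pen}(t,\xi)-\tfrac\eta2,\qquad\min_\xi\Gamma_\omega(t,\xi)\le v\,\mathrm{val}(t). \tag{9}$$
In particular, $\mathrm{Pen}\le\eta$ at every minimizer in $\xi$.

### D.6 THE TWO ENVIRONMENTS

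Write $w=(w_0,v\xi,v\xi')$ and $t=(w_0+B)/(3B)$. For independent $\omega,\omega'$ and a tilt $\gamma'\in\{\pm\gamma\}$, define
$$F(w)=\gamma'w_0+\Gamma_\omega(t,\xi)+\Gamma_{\omega'}(1-t,\xi')+\mathrm{soft}(-w_0)+\mathrm{soft}(w_0-B).$$
The tilt and the terms containing $\omega$ or $\omega'$ are realized by coins. The rest of each objective is a single linear term. Every function $vf/L$ has gradient of norm at most $1$ in $w$. The total weight is at most $2M+7$, so App. D.1 applies with $\bar M=3M$.

Each environment is an equal mixture of two types. A type specifies the state of $\omega$, the state of $\omega'$ and the tilt.

| | First type | Second type | Center $\theta^*$ |
|---|---|---|---|
| $\rho_+$ | (on, on, $+\gamma$) | (on, off, $-\gamma$) | $0$ |
| $\rho_-$ | (off, on, $+\gamma$) | (on, on, $-\gamma$) | $(B,0,\dots,0)$ |

Call a task regular if both $\omega$ and $\omega'$ are regular. We verify Asm. 2 in three steps.

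**All tasks.** Consider a coordinate $w_i=v\xi_i$. The terms other than its box penalty have partial derivative at most $5\pi_i/(4L)$ in absolute value. The box penalty has slope $2\pi_i/L$ when $|w_i|>v+2L/H$. The same holds for the coordinates of $\xi'$. Likewise, the last two terms of $F$ dominate the derivative in $w_0$ outside $[-2/H,B+2/H]$.

Thus minimizers exist, and all of them satisfy
$$|w_i|\le v+2L/H\quad(i\ne0),\qquad-2/H\le w_0\le B+2/H. \tag{10}$$
Since $1/H\le V\sqrt n$, they are within distance $5L\sqrt{Pn}\,B$ of either center.

**Regular tasks.** Let $\Psi(w_0)$ be the minimum over $\xi,\xi'$ of the first three terms of $F$. This is a convex function. In state on, the values of the two programs contribute slopes $2\gamma$ and $-2\gamma$, respectively. By Eq. (9), a regular task of $\rho_\pm$ therefore satisfies
$$c\pm\gamma w_0-\eta\le\Psi(w_0)\le c\pm\gamma w_0\qquad\text{on }[-B,2B],$$
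for some constant $c$. By convexity, the subgradients of $\Psi$ on $[-B/2,3B/2]$ are within $2\eta/B\le\gamma/2$ of $\pm\gamma$.

It follows that a minimizer has $w_0\in[-3\gamma/H,0]$ under $\rho_+$, and $w_0\in[B,B+3\gamma/H]$ under $\rho_-$.

For finite $H$, Eq. (10) shows that the box penalties at a minimizer are in their quadratic range. Since $\mathrm{Pen}\le\eta$ for both programs,
$$\sum_{i\ne0}(|w_i|-v)_+^2\le4NL^2\eta/H\le4Nv^2.$$
For $H=\infty$ this sum is zero by Eq. (10). In both cases, the distance from the center is at most $v(1+2\sqrt P+2\sqrt N)\le V/2$.

**The variance.** By Eq. (7), the bound $L^3\le2^{q+8}$ and the choice of $q$,
$$\mathbb E\|w_\mu-\theta^*\|^2\le\frac{V^2}4+16N4^{-q}\cdot25L^2PnB^2\le V^2.$$

### D.7 THE TESTING ARGUMENT

The first types of $\rho_+$ and $\rho_-$ differ only in the state of $\omega$, and the second types only in the state of $\omega'$. In each case, a dataset is obtained from $n$ tosses of that vector by a randomization that is the same in both environments. By Lemma 9, the laws of the entire training data are within total variation $1/4$.

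In either environment, the test task is regular with states (on, on) with probability at least $1/4$. On this event $(\omega,\omega')$ has the same law in both environments. Fix such a pair. The two resulting tasks differ only in the tilt, so their test datasets are within total variation $1/3$, by Eq. (6) and App. D.1.

By the bound on the subgradients of $\Psi$, a vector with $w_0\ge B/2$ has excess risk at least $\gamma B/(12M)$ under the positive tilt. A vector with $w_0\le B/2$ has at least the same excess risk under the negative tilt. Hence every method satisfies
$$\mathcal E_{\rho_+}+\mathcal E_{\rho_-}\ge\frac14\Big(1-\frac14-\frac13\Big)\frac{\gamma B}{12M},$$
and so $\mathcal M\ge c\,vp\delta/(LM)$ for a universal $c>0$.

Finally, we substitute the parameters. Using $K\le sK_0/10$, $Q\le8L^2k/K_0$, $P=2L\,10^hK$ and $h^2\le10^h$, we obtain
$$\mathcal M\ge c_sL^{-9}10^{-4h}\min\Big\{V\sqrt{\frac{K_0}{nk}},\ \frac{HV^2}{K_0},\ \frac B{\sqrt m}\Big\},$$
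where $c_s>0$ depends only on $s$. By the definition of $K_0$, the first entry of the minimum equals $\mathrm{Floor}$ and does not exceed the second.

The choice of $s$ gives $10^h\le10k^{\varepsilon/4}$, and hence $L\le C_\varepsilon\Lambda$. This proves Eq. (5). After enlarging $C_\varepsilon$, the dimension used is at most $5P\le C_\varepsilon\Lambda k^{1+\varepsilon}$. ∎
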